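# Minimax rates for sparse linear regression with bounded quantum communication and memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

A server receives at most $B$ bits about each sample of a $k$-sparse linear regression in dimension $d$ with noise level $\sigma$. Steinhardt and Duchi showed that squared error $\epsilon$ then requires $\Omega(Nd/B)$ samples, where $N=k\sigma^2/\epsilon$. We show that a quantum server does polynomially better on the same classical data, and we determine its sample complexity up to logarithmic factors: for $B\ge k$ it is $N+N^{5/7}(d/B)^{4/7}$. In particular, the communication constraint costs only logarithmic factors once $N\ge(d/B)^2$. If the server is also limited to $S$ qubits of memory, the first term becomes $N(d/S)^{2/3}$, and this is again optimal.

## 1. Introduction

Limits on communication and memory can erase the statistical benefit of sparsity. Shamir (2014) showed this for the problem of finding one biased coordinate among $d$. For $k$-sparse regression with $B$ bits per sample, Steinhardt and Duchi (2015) proved that $\Omega(\sigma^2kd/(B\epsilon))$ samples are necessary, and gave a $\tilde O(B)$-bit algorithm using $\tilde O(\sigma^4kd/(B\epsilon^2))$. Later work treats general interaction (Braverman et al., 2016), tight rates for sparse means (Acharya et al., 2022), and memory bounds for other planted problems (Garg et al., 2026; Pensia et al., 2026). All of these results concern classical learners. We ask what the minimax rate is when the learner may be quantum.

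Quantum memory does not remove the memory–sample tradeoff for parity learning (Liu et al., 2023; see also arXiv:2612.45339). On the other hand, Zhao et al. (2026) obtain exponential memory savings by building quantum oracles from classical samples. Their sample cost is quadratic in the number of oracle calls, which cancels the gain from Grover search. Regev and Schiff (2008) found a similar obstruction for faulty oracles. Montanaro and Shao (2024) give quantum communication protocols for least squares, in a model where the parties are contacted repeatedly and the output is a quantum state. None of these works determines the rate for sparse estimation.

### 1.1. Model and main results

The data are i.i.d. pairs $(X^{(i)},Y^{(i)})\in\mathbb R^d\times\mathbb R$ with
$$Y^{(i)}=\langle w^*,X^{(i)}\rangle+\xi^{(i)},\qquad \|w^*\|_0\le k,\quad \|w^*\|_2\le r. \tag{1}$$
Client $i$ holds sample $i$. A server visits the $n$ clients in order, once each. During a visit the two parties apply arbitrary local quantum operations and exchange messages on a fixed schedule, for any number of rounds. At the end the server measures its register to obtain $\hat w$. All registers are finite-dimensional. A *$(B,S)$-protocol* obeys two constraints, where $1\le B,S\le\infty$.

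**Communication.** Each client sends at most $B$ qubits in total. Messages from the server are not counted.

**Memory.** The server keeps at most $S$ qubits between visits.

The server can supply entanglement, so by teleportation each client need only send $2B$ classical bits. If all operations are classical, a client can compute the server's messages from the transcript and the server's random seed. Classical $(B,\infty)$- and $(\infty,S)$-protocols are therefore the two models of Steinhardt and Duchi.

Put $N=k\sigma^2/\epsilon$. Suppose that $k\le d/4$, that $B,S\in[k,d]$, and that $\epsilon$ is at most a small constant times $\min\{\sigma^2,r^2\}$. For isotropic, light-tailed designs, Theorems 2 and 3 show that the sample size needed for $\mathbb E\|\hat w-w^*\|_2^2\le\epsilon$ is
$$\tilde\Theta\Big(N\,(d/S)^{2/3}+N^{5/7}(d/B)^{4/7}\Big), \tag{2}$$
where the upper bound uses budgets $\tilde O(B)$ and $\tilde O(S)$. With one constraint at a time, and up to logarithms, the rates are as follows.

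| Constraint | Classical | Quantum |
|---|---|---|
| communication $B$ | $Nd/B$ | $N+N^{5/7}(d/B)^{4/7}$ |
| memory $S$ | $Nd/S$ | $N(d/S)^{2/3}$ |

The communication rate is our main result. In terms of risk, it replaces the classical $\sigma^2kd/(Bn)$ by
$$\sigma^2k\,\max\big\{n^{-1},\ (d/B)^{4/5}\,n^{-7/5}\big\}.$$
Thus a budget of $B\approx k+d/\sqrt n$ attains the unconstrained rate up to logarithms, whereas a classical server needs $B\approx d$ at every sample size. Also, the two constraints have the same cost classically but different costs here. We do not count gates or rounds, and we do not determine the logarithmic factors.

### 1.2. Proof ideas

The protocol gives each coordinate a small register and rotates it slightly for each sample, as Aaronson and Drucker (2011) and Zhao et al. (2026) do. In each of $Q$ rounds of about $QN$ samples, it resets the registers of zero coordinates while barely disturbing those of large coordinates. This is a noisy form of interaction-free measurement (Elitzur and Vaidman, 1993; Kwiat et al., 1995). Only about $K=d/Q^3$ zero coordinates are then active at once.

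The dominant update turns all $d$ registers by angles of order $1/(Q^2\sqrt N)$. Small rotations cost a fraction of a query (Cleve et al., 2009), and queries can be made remotely (Buhrman et al., 1998). We show that with $K$ active registers, the update costs only $\sqrt{Kd}$ times the angle. Hence $B\approx d/(Q^{7/2}\sqrt N)$ and $n\approx Q^2N$, which gives the exponent $4/7$.

Classical lower bounds condition on the server's history, and this has no quantum counterpart. We show instead that a successful server must stay correlated with a moving sum of the data. We then bound this correlation by a convexity argument, charging each message its conditional mutual information as in Touchette (2015). For a window of $L$ samples the squared correlation is about $L^{3/2}B/d$ at most, whereas counting all received qubits would only give $L^2B/d$.

**Notation.** We write $\mathrm{TV}(\alpha,\beta)=\frac12\|\alpha-\beta\|_1$ and $\|A\|_\alpha=\|A\alpha^{1/2}\|_F$. For matrices of unit Frobenius norm,
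$$\mathrm{TV}(EE^*,E'E'^*)\le\|E-E'\|_F. \tag{3}$$
Quantum mutual information $I$ is measured in nats. We use the chain rule, strong subadditivity, data processing and joint convexity of relative entropy (Watrous, 2018). We also use $I(V;Z\mid M)\le2\log\dim Z$, and $I(V;M)\le\log\dim M$ for classical $V$. The letters $c,C$ denote positive constants.

## 2. Lower bound for one biased coordinate

We start with the testing problem of Shamir (2014). Client $i$ holds $V^{(i)}\in\{\pm1\}^d$, and all entries are independent. Under $P_0$ they are uniform. Under $P_j$, coordinate $j$ has mean $\delta$ and the others are uniform. Let $\tau_j$ be the server's final state under $P_j$.

**Theorem 1** *Let $d\ge2$ and $0<\delta\le1/5$. If a $(B,S)$-protocol satisfies $\frac1d\sum_{j=1}^d\mathrm{TV}(\tau_j,\tau_0)\ge\frac12$, then*
$$n\delta^2\ \ge\ \max\Big\{\frac12,\ \frac{c}{\log^2d}\Big(\frac dS\Big)^{2/3},\ \frac{c}{\log^2d}\Big(\frac{\delta d}{B}\Big)^{4/7}\Big\}.$$

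### 2.1. Proof of Theorem 1

**Overview.** For a real random variable $F$ and a random state $\pi$, let $\mathsf C(F,\pi)$ be the least number such that
$$\big|\mathbb E[F\operatorname{tr}A\pi]\big|\le\mathsf C(F,\pi)\,\|A\|_{\mathbb E\pi}\quad\text{for all Hermitian }A.$$
This is a seminorm in $F$. Since $(\operatorname{tr}A\pi)^2\le\operatorname{tr}A^2\pi$, it satisfies $\mathsf C(F,\pi)^2\le\mathbb EF^2$. Lemma 1 bounds the testing advantage by such correlations, and Lemma 2 bounds the correlations by $B$ and $S$.

**From testing to correlation.** The first lemma holds for any sequential quantum process. Its proof is in Section A.1.

**Lemma 1** *Let $x_1,\dots,x_T$ be independent and finitely valued under $P$. Let $\phi_t=\phi_t(x_t)$ have mean zero with $|\phi_t|\le\frac12$, and let $P'$ have density $\prod_t(1+\phi_t)$ relative to $P$. Let $\pi_0$ be a fixed state and $\pi_t=\Phi_{t,x_t}(\pi_{t-1})$, where the $\Phi_{t,x}$ are channels. Put $\kappa=1-T^{-1/2}$, $F_0=0$ and $F_t=\kappa F_{t-1}+\phi_t$. Then, with $\mathsf C$ computed under $P$,*
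$$\mathrm{TV}(\mathbb E\pi_T,\mathbb E'\pi_T)^2\le7\sum_{t=1}^T\mathsf C(F_t,\pi_t)^2.$$

**From correlation to information.** Write $V_j=(V_j^{(1)},\dots,V_j^{(n)})$ and $V_{<j}=(V_1,\dots,V_{j-1})$. Let $M_i$ be the server's register after visit $i$, and let $\pi_j^{(i)}$ be its state given $V_j$.

**Lemma 2** *Let $F(x)=\sum_{u=1}^i a_u(x_1,\dots,x_{u-1})\,x_u$, where $|a_u|\le s_u$ for a vector $s$ of positive numbers. Under $P_0$, for every $\ell\ge1$,*
$$\frac1d\sum_{j=1}^d\mathsf C\big(F(V_j),\pi_j^{(i)}\big)^2\le\frac{144}d\min\Big\{\ell\|s\|_2^2\,S,\ \sqrt\ell\,\|s\|_2\|s\|_1B\Big\}+4e^{-\ell}\|s\|_2^2.$$

**Proof** Stop the partial sums of $F$ when their absolute value first exceeds $\sqrt{2\ell}\|s\|_2$. Call the stopped sums $\tilde F_u$ and their coefficients $\tilde a_u$. Then $|\tilde F_u|\le b:=3\sqrt\ell\|s\|_2$. By Azuma's inequality, stopping occurs with probability at most $2e^{-\ell}$. Orthogonality of the increments gives $\mathbb E(F-\tilde F_i)^2\le2e^{-\ell}\|s\|_2^2$.

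Fix $j$ and write $x=V_j$. For a function $f(x)\in[-1,1]$, let $W_f$ be a random sign that, given $x$, has mean $f(x)$ and is independent of everything else. Define
$$J_u(f)=I(W_f;M_u\mid V_{<j})=I(W_f;M_u,V_{<j}),\qquad f_u=\tilde F_u/(2b).$$
The map $J_u$ is convex. Indeed, both the joint state and the product of its marginals are affine in $f$, and relative entropy is jointly convex.

Measure a Hermitian $A$ on $M_i$, with outcome $o$. The sign $W=W_{f_i}$ is uniform, so Pinsker's inequality and data processing give $\mathbb E\big[\mathbb E[W\mid o]^2\big]\le2J_i(f_i)$. Also $\mathbb E[\tilde F_i\operatorname{tr}A\pi_j^{(i)}]=2b\,\mathbb E[Wo]$. By Cauchy–Schwarz, $\mathsf C(\tilde F_i,\pi_j^{(i)})^2\le8b^2J_i(f_i)$. Hence
$$\mathsf C(F,\pi_j^{(i)})^2\le16b^2J_i(f_i)+4e^{-\ell}\|s\|_2^2. \tag{4}$$
We have $J_i(f_i)\le I(V_j;M_i\mid V_{<j})$, and these bounds sum over $j$ to $I(V;M_i)\le S$. This proves the memory bound.

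For communication, let $Z_q$ be the $q$th message of client $u$. Let $M'_q$ be everything the server holds just before receiving it. Put
$$\iota_{uj}=\sum_q I(V_j;Z_q\mid M'_q,V_{<j}),\qquad\text{so that}\qquad\sum_j\iota_{uj}=\sum_qI(V;Z_q\mid M'_q)\le2B.$$
We claim that
$$J_u(f_u)\le J_{u-1}(f_{u-1})+(s_u/b)\,\iota_{uj}. \tag{5}$$
Write $f_u=(1-p)f_{u-1}+pf'$, where $p=s_u/b\le1$ and $f'=f_{u-1}+\tilde a_ux_u/(2s_u)\in[-1,1]$. By convexity it suffices to treat the two components.

For the first, the entries $V^{(u)}_{\ge j}$ are independent of $(W_{f_{u-1}},M_{u-1},V_{<j})$. Data processing therefore gives $J_u(f_{u-1})\le J_{u-1}(f_{u-1})$.

For the second, $M_{u-1}$ does not depend on $x_u$, and averaging $f'$ over $x_u$ gives $f_{u-1}$. Thus $J_{u-1}(f')=J_{u-1}(f_{u-1})$. During the visit, local operations and outgoing messages cannot increase the server's information about $W_{f'}$. The message $Z_q$ increases it by
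$$I(W_{f'};Z_q\mid M'_q,V_{<j})\le I(W_{f'},V_j;Z_q\mid M'_q,V_{<j})=I(V_j;Z_q\mid M'_q,V_{<j}).$$
So $J_u(f')\le J_{u-1}(f_{u-1})+\iota_{uj}$, and (5) follows.

Since $J_0(f_0)=0$, summing (5) over $u$ and $j$ shows that the values $J_i(f_i)$ sum over $j$ to at most $2B\|s\|_1/b$. Substituting into (4) finishes the proof. ■

**Completing the proof.** Pinsker's inequality for the raw data gives $\mathrm{TV}(\tau_j,\tau_0)\le\sqrt{n\delta^2/2}$, so $n\delta^2\ge\frac12$. We may assume $n\delta^2\le d$, since otherwise the theorem holds. For a large constant $C_0$, set
$$\ell=C_0\log d,\qquad m=\max\{1,\lfloor1/(50\ell\delta^2)\rfloor\},\qquad T=\lceil n/m\rceil\le102\,\ell n\delta^2.$$
Append ignored samples so that the stream consists of $T$ blocks of length $m$.

Fix $j$. Within block $t$, stop the likelihood ratio $\prod_u(1+\delta V_j^{(u)})$ when it first leaves $[\frac34,\frac54]$, and call the result $1+\phi_t$. The increments are at most $\frac54\delta\le\frac14$ in absolute value, so $\phi_t$ has mean zero under $P_0$ and $|\phi_t|\le\frac12$.

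The stopped and unstopped ratios agree if $m=1$. Otherwise, by Azuma's inequality, they differ with $P_0$-probability at most $2e^{-1/(50m\delta^2)}\le2e^{-\ell}$. As $1+\phi_t\le\frac32$, the law with density $\prod_t(1+\phi_t)$ is within total variation $3Te^{-\ell}$ of $P_j$.

The other coordinates have the same law under $P_0$ and $P_j$. After averaging over them, each block acts on the server by a channel that depends only on its part of $V_j$. So Lemma 1 applies with $\pi_t=\pi_j^{(tm)}$.

Each $F_t$ has the form required in Lemma 2, with $s_u=\frac54\delta\kappa^{t-t'}$ for $u$ in block $t'\le t$. Since $m\delta^2\le1$, we have $\|s\|_2^2\le2\sqrt T$ and $\|s\|_1\le2\sqrt T/\delta$. The two lemmas and Jensen's inequality give
$$\frac12\le3Te^{-\ell}+C\Big(\min\Big\{\frac{\ell\,T^{3/2}S}{d},\ \frac{\sqrt\ell\,T^{7/4}B}{\delta d}\Big\}+T^{3/2}e^{-\ell}\Big)^{1/2}.$$
Because $T\le102\,\ell d$, the terms containing $e^{-\ell}$ are arbitrarily small for large $C_0$. Both entries of the minimum are therefore at least $c$. Now use $n\delta^2\ge T/(102\ell)$. ■

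## 3. Lower bound for $k$-sparse regression

We pass to regression by an exact simulation. The Laplace noise, and a null model in which an independent sign replaces one covariate, come from Steinhardt and Duchi (2015).

**Theorem 2** *Let $k\le d/4$ and $\epsilon\le\min\{k\sigma^2/300,\ r^2/12\}$. Let $X$ be uniform on $\{\pm1\}^d$, and let $\xi$ be independent with density $f(z)=e^{-|z|/\sigma}/(2\sigma)$. If a $(B,S)$-protocol has $\mathbb E\|\hat w-w^*\|_2^2\le\epsilon$ for every $w^*$ in (1), then*
$$n\ge cN+\frac{c}{\log^2d}\Big(N(d/S)^{2/3}+N^{5/7}(d/B)^{4/7}\Big).$$

**Proof** Let $\delta=\sqrt{12/N}\le1/5$ and $a=\sigma\delta$, so that $ka^2=12\epsilon\le r^2$. Define
$$\bar f(z)=\frac{f(z-a)+f(z+a)}2,\qquad\psi(z)=\frac{f(z-a)-f(z+a)}{f(z-a)+f(z+a)}.$$
Then $|\psi|\le\tanh(a/\sigma)\le\delta$.

Fix $U\subset[d]$ of size $k-1$. A client holding $V\in\{\pm1\}^{U^c}$ privately draws $\Xi\sim\bar f$, a sign $\eta$ with $\mathbb E[\eta\mid\Xi]=\psi(\Xi)/\delta$, and uniform signs $X_U$. It sets
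$$X_{U^c}=\eta V,\qquad Y=a\sum_{l\in U}X_l+\Xi.$$
Under $P_j$, the density of $(X,\Xi)$ is $2^{-d}\bar f(z)(1+x_j\psi(z))=2^{-d}f(z-ax_j)$. Thus $(X,Y)$ follows model (1) with $w^*=a\mathbf 1_{U\cup\{j\}}$.

Now draw $U$ uniformly, and draw $j$ uniformly from $U^c$. Let $\hat U$ index the $k$ largest entries of $\hat w$. Pair each $l\in\operatorname{supp}w^*\setminus\hat U$ with a distinct $l'\in\hat U\setminus\operatorname{supp}w^*$. Since $\hat w_{l'}\ge\hat w_l$, each pair contributes at least $a^2/2$ to the squared error. Given $w^*$, the index $j$ is uniform on its support, so
$$\epsilon\ge\tfrac12ka^2\,\mathbb P(j\notin\hat U),\qquad\text{that is,}\qquad\mathbb P(j\in\hat U)\ge\tfrac56.$$
If the simulation is run on $P_0$ instead, this probability is at most $k/(d-k+1)\le\frac13$. For some $U$, the simulated protocol therefore meets the hypothesis of Theorem 1 in dimension $d-k+1\ge3d/4$. Substituting $\delta^2=12/N$ gives the result. ■

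## 4. A protocol and a matching upper bound

The first assumption below is that of Steinhardt and Duchi. The second is used only to cap the communication of each individual client. The instance of Theorem 2 satisfies both with $\rho=1$.

**Assumption A** *$X$ and $\xi$ are independent with mean zero. Moreover, $\operatorname{Cov}(X)=I$, $\|X\|_\infty\le\rho$, and $\mathbb E|\xi|^p\le p!\,\sigma^p$ for all integers $p\ge1$.*

**Assumption B** *Either $N\ge k^2$, or $\mathbb E|\langle v,X\rangle|^p\le p!\,\rho^p$ for all $k$-sparse unit vectors $v$ and integers $p\ge1$.*

From here on, constants may depend on $\rho$. We assume $d\ge2$ and set $\lambda=C_1\log(dNr^2/\epsilon)$, where the large constant $C_1$ is chosen last. The notation $\tilde O$ hides powers of $\lambda$.

**Theorem 3** *Let Assumption A hold, let $B,S\in[k,d]$, and let $\epsilon\le\min\{\sigma^2,r^2\}$. There is a protocol with $\tilde O(S)$ qubits of memory that achieves $\mathbb E\|\hat w-w^*\|_2^2\le\epsilon$ from*
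$$n=\tilde O\Big(N(d/S)^{2/3}+N^{5/7}(d/B)^{4/7}\Big)$$
*samples. If Assumption B also holds, it exchanges $\tilde O(B)$ qubits with each client, counting both directions.*

The protocol halves its error in phases, as in Agarwal et al. (2012). A phase has a scale $\nu$ and a current estimate $\bar w$, which the server sends to each client. The phase starts with the invariant
$$\theta:=w^*-\bar w\ \text{ is supported in }\operatorname{supp}w^*,\qquad\|\theta\|_\infty\le2\nu. \tag{6}$$
Each client computes $g=X(Y-\langle\bar w,X\rangle)/\nu$, whose mean is $\theta/\nu$. With $L_0=O(\lambda N)$ from Lemma 3 below, the parameters are
$$Q=\Big\lceil\max\Big\{\Big(\frac dS\Big)^{1/3},\Big(\frac d{B\sqrt N}\Big)^{2/7}\Big\}\Big\rceil,\quad h=\lceil\log_2(20Q)\rceil,\quad\zeta=\frac1{\sqrt{40hQ}},\quad L=160hQL_0.$$

**The detector.** We first describe an ideal version that ignores both budgets. Each coordinate has a register $\mathbb C|\varnothing\rangle\oplus(\mathbb C^2)^{\otimes h}$, which is called *active* on the second summand. Let $|\star\rangle=|0\rangle^{\otimes h}$ and $\mathsf a=\mathrm i|\varnothing\rangle\langle\star|$. Let $\mathsf x$ vanish on $|\varnothing\rangle$ and act as the sum of the $h$ Pauli-$X$ operators on the second summand. Then $e^{\mathrm iu(\mathsf a+\mathsf a^*)}$ rotates the plane of $|\varnothing\rangle$ and $|\star\rangle$ by the angle $u$, and $\langle\star|e^{\mathrm iu\mathsf x}|\star\rangle=\cos^hu$.

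To *reset* a subspace orthogonal to $|\varnothing\rangle$, measure whether the state lies in it, replace the state by $|\varnothing\rangle$ if it does, and forget the outcome.

All registers start in $|\varnothing\rangle$. There are $Q$ rounds, each reading three blocks of $L$ samples. A sample defines the angles $\vartheta_j=\pi g_j/(3L)$, and every register $j$ is treated as follows.

- (a) For each sample of the first block, apply $e^{\mathrm i\vartheta_j(\mathsf a+\mathsf a^*)/Q}$.
- (b) For each sample of the second block, apply $e^{\mathrm i\vartheta_j\mathsf x}$. After the block, reset the span of $|\star\rangle$.
- (c) For each sample of the third block, apply $e^{-\mathrm i\vartheta_j\mathsf x}$. After the block, reset $\{|\varnothing\rangle,|\star\rangle\}^\perp$.

Finally, measure which registers are active and *flag* those coordinates.

> **Algorithm 1.** Set $\bar w=0$. For $\nu=r/2,r/4,\dots$, up to and including the first value with $k\nu^2\le\epsilon/2$:
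> 1. Run the detector $\lceil20\lambda\rceil$ times on fresh samples. Let $\mathcal J$ contain the coordinates flagged in at least a fifth of the runs.
> 2. Ask $64L_0$ fresh clients for $(g_j)_{j\in\mathcal J}$, rounded to multiples of $\frac18$. Let $\hat g_j$ be the average, rounded in the same way.
> 3. For each $j\in\mathcal J$ with $|\hat g_j|>\frac12$, add $\nu\hat g_j$ to $\bar w_j$.
>
> Return the projection of $\bar w$ onto the ball of radius $r$.

**Analysis of Algorithm 1.** Fix a phase in which (6) holds. Lemmas 3–5 are proved in Appendix A.

**Lemma 3** *There is an integer $L_0\in[N,C\lambda N]$ such that, for every $j$, every $z\in(0,1]$ and every integer $L'\ge L_0/z^2$,*
$$\max_{t\le L'}\Big|\sum_{i\le t}\big(g_j^{(i)}-\theta_j/\nu\big)\Big|\le zL' \tag{7}$$
*with probability at least $1-4e^{-\lambda}$. Under Assumption B, each sample satisfies $\|g\|_\infty\le C\lambda\sqrt N$ with probability at least $1-4e^{-\lambda}$.*

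Call the data of the phase *good* if (7) holds for every $j$, with $z=\zeta/2$ in every detector block and with $z=\frac18$ in step 2. Under Assumption B we also require the bound on $\|g\|_\infty$ for every sample. The next three lemmas concern fixed good data.

**Lemma 4** *If $\nu\le|\theta_j|\le2\nu$, the ideal detector flags $j$ with probability at least $2/5$. If $\theta_j=0$, register $j$ is active with probability at most $1/(50Q^3)$ at every moment, including partway through a rotation.*

Put $K=\lceil2(k+d/Q^3+\lambda)\rceil$. Let $\mathcal L$ be the span of the states with at most $K$ active registers, and let $\Pi$ project onto it. In the ideal detector each sample applies a unitary $e^{\mathrm iH}$, where
$$H=Q^{-1}\sum_j\vartheta_j(\mathsf a_j+\mathsf a_j^*)\qquad\text{or}\qquad H=\pm\sum_j\vartheta_j\mathsf x_j.$$
The *truncated detector* applies $e^{\mathrm i\Pi H\Pi}$ instead. Resets never activate a register, so its state stays in $\mathcal L$. Since $\dim\mathcal L\le(1+d2^h)^K$, it needs only $O(K\lambda)=\tilde O(S)$ qubits.

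**Lemma 5** *The outputs of the ideal and truncated detectors are within total variation $2dQLe^{-\lambda}$.*

It remains to apply $e^{\mathrm i\Pi H\Pi}$ when the server holds the state and the client holds $\vartheta$. We use the following result.

**Proposition 1 (Low and Chuang, 2019; Gilyén et al., 2019)** *Let $H$ be Hermitian, and let $O$ be a unitary on the system and an ancilla register with $(I\otimes\langle0|)\,O\,(I\otimes|0\rangle)=H/\Lambda$. For $\lambda\ge1$ there is a circuit that implements $e^{\mathrm iH}$ to within trace distance $e^{-\lambda}$ on every input. It makes $O(\Lambda+\lambda)$ controlled calls to $O$ and $O^*$ and uses $O(1)$ further qubits. Its other gates depend only on $\Lambda$, $\lambda$ and the register sizes.*

**Lemma 6** *Under Assumption B, each unitary of the truncated detector can be implemented to within trace distance $e^{-\lambda}$ by exchanging $\tilde O(B)$ qubits.*

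**Proof** Suppose that, as an operator on $\mathcal L$,
$$\Pi H\Pi=A_1^*(I\otimes\Theta)A_2.$$
Here the maps $A_1,A_2:\mathcal L\to\mathcal L\otimes\mathbb C^{d+1}$ do not depend on the sample, and the client knows $\Theta$. Divide each factor by a public bound on its norm, and let $\Lambda$ be the product of the three bounds.

Each resulting contraction is a corner of a unitary. With a separate ancilla qubit for each, the product of these unitaries is an $O$ as in Proposition 1. The server applies the outer two. For the middle one it sends the client the register $\mathbb C^{d+1}$, one ancilla and one control qubit, and receives them back. The total communication is $O((\Lambda+\lambda)\log d)$.

On good data, $\|\vartheta\|_\infty\le\vartheta_{\max}:=C\lambda/(Q\sqrt N)$. A client whose sample violates this bound uses $\vartheta=0$. Let $\mathsf p_j$ project onto register $j$ being active, so that $\sum_j\mathsf p_j\preceq KI$ on $\mathcal L$.

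In step (a), take
$$A_1v=A_2v=\sqrt K\,v\otimes|0\rangle+\sum_j\mathsf a_jv\otimes|j\rangle,\qquad\Theta=\frac1{Q\sqrt K}\sum_j\vartheta_j\big(|0\rangle\langle j|+|j\rangle\langle0|\big).$$
Since $\mathsf a_j^*\mathsf a_j\preceq\mathsf p_j$, we have $\|A_1\|^2\le2K$. Also $\|\Theta\|=\|\vartheta\|_2/(Q\sqrt K)$. So we may take $\Lambda=2\sqrt{Kd}\,\vartheta_{\max}/Q$.

In steps (b) and (c), take
$$A_1v=\sum_j\mathsf p_jv\otimes|j\rangle,\qquad A_2v=\sum_j\mathsf x_jv\otimes|j\rangle,\qquad\Theta=\pm\sum_j\vartheta_j|j\rangle\langle j|.$$
Here $\|A_1\|\le\sqrt K$ and $\|A_2\|\le h\sqrt K$, so we may take $\Lambda=hK\vartheta_{\max}$.

By the inequality of arithmetic and geometric means, $\sqrt{Kd}/Q^2\le K/\sqrt Q+d/Q^{7/2}$. In both cases, therefore,
$$\Lambda=\tilde O\big((k+dQ^{-7/2})/\sqrt N\big)=\tilde O(B),$$
by the choice of $Q$. ■

**Proof of Theorem 3** Assume (6) and good data. Given the data, the runs of the ideal detector are independent. By Lemma 4 and Hoeffding's inequality, with probability at least $1-de^{-\lambda}$,
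$$\{j:|\theta_j|\ge\nu\}\subseteq\mathcal J\subseteq\operatorname{supp}\theta.$$
By (7) and the two roundings, $|\nu\hat g_j-\theta_j|\le\nu(\frac18+\frac1{16}+\frac1{16})=\nu/4$ for $j\in\mathcal J$. Step 3 thus leaves every coordinate of the error at most $\nu$ in absolute value, and (6) holds for the next phase. After the last phase the squared error is at most $k\nu^2\le\epsilon/2$. The projection does not increase it.

There are $O(\lambda)$ phases, so $n=O(\lambda^2QL)=O(\lambda^4Q^2N)$, which is the stated sample size. All failure probabilities, together with the errors in Lemmas 5 and 6, sum to at most $\operatorname{poly}(d,N,\lambda)e^{-\lambda}$. This is at most $\epsilon/(8r^2)$ for large $C_1$. The squared error never exceeds $4r^2$, so the risk is at most $\epsilon$.

Finally we count the classical data. The flagged lists take $\tilde O(K)=\tilde O(S)$ bits. When nothing fails, $\bar w$ and $\mathcal J$ have at most $k$ entries each. The entries of $\bar w$ are multiples of $\nu/8$ bounded by $2r$. The numbers sent and summed in step 2 are multiples of $\frac18$ of size $O(L_0)$. All of these fit in $\tilde O(k)$ bits. If any of these limits is exceeded, the protocol outputs $0$, so the budgets hold on every input.

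Without Assumption B, the server sends its register to the client, who applies $e^{\mathrm i\Pi H\Pi}$ and returns it. This affects only the communication bound. ■

**The classical rate.** Replace step 1 by $\mathcal J=[d]$, and run step 2 on $B$ coordinates at a time, keeping only the estimates with $|\hat g_j|>\frac12$. The same analysis gives a classical algorithm with $\tilde O(B)$ bits and $\tilde O(Nd/B)$ samples. This extends the batching remark that Steinhardt and Duchi make for $k=1$. Together with their lower bound, it gives the classical column of the table.

## Appendix A. Deferred proofs

### A.1. Proof of Lemma 1

Let $\alpha_t=\mathbb E\pi_t$, $\beta_t=\mathbb E'\pi_t$ and $\mu_t=(\alpha_t+\beta_t)/2$. These states have a common support, because $P$ and $P'$ are equivalent. For $x$ of positive probability, $\Phi_{t,x}$ maps states on the support at time $t-1$ to states on the support at time $t$. We restrict to these supports, so all three states are invertible.

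Let $R_t\succ0$ solve $R_t\mu_tR_t=\beta_t$. This is the operator of Fuchs and Caves (1995). Testing $\beta_t\preceq2\mu_t$ on the eigenvectors of $R_t$ shows that $R_t\preceq\sqrt2\,I$. Put $A_t=R_t-I$ and
$$G_t=\|A_t\|_{\mu_t}^2=2-2\operatorname{tr}R_t\mu_t.$$
Then $G_0=0$. By (3),
$$\mathrm{TV}(\alpha_T,\beta_T)=2\,\mathrm{TV}(\mu_T,\beta_T)\le2\sqrt{G_T}. \tag{8}$$

*One step.* Write $\Phi_{t,x}^*(A)=\mathsf V^*(A\otimes I)\mathsf V$ for an isometry $\mathsf V$. Define
$$D=(R_t\otimes I)\mathsf V-\mathsf VR_{t-1},\qquad E_t(x)=\mathsf V^*D=\Phi_{t,x}^*(R_t)-R_{t-1}.$$
The operator $E_t(x)$ is Hermitian, and $E_t(x)^2\preceq D^*D$. Therefore
$$\tfrac1{\sqrt2}E_t(x)^2\preceq D^*(R_t^{-1}\otimes I)D=\Phi_{t,x}^*(R_t)-2R_{t-1}+R_{t-1}\Phi_{t,x}^*(R_t^{-1})R_{t-1}.$$
Take the trace against $\mu_{t-1}$ and average over $x$ under $P'$. With $v_t=\mathbb E[\phi_t\pi_t]$, we have
$$\mathbb E'\Phi_{t,x}(\mu_{t-1})=\mu_t+\tfrac12v_t,\qquad\mathbb E'\Phi_{t,x}(\beta_{t-1})=\beta_t,\qquad\operatorname{tr}R_t^{-1}\beta_t=\operatorname{tr}R_t\mu_t.$$
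This yields
$$\tfrac1{\sqrt2}\,\mathbb E'\|E_t(x)\|_{\mu_{t-1}}^2\le G_{t-1}-G_t+\tfrac12\operatorname{tr}R_tv_t.$$
Let $\bar E_t=\mathbb EE_t(x)$ and $e_t=\|\bar E_t\|_{\alpha_{t-1}}$. Jensen's inequality, together with $1+\phi_t\ge\frac12$ and $\alpha_{t-1}\preceq2\mu_{t-1}$, gives $e_t^2\le4\,\mathbb E'\|E_t(x)\|_{\mu_{t-1}}^2$. Since $4\sqrt2<6$ and $\operatorname{tr}v_t=0$,
$$G_t-G_{t-1}\le\tfrac12\operatorname{tr}A_tv_t-\tfrac16e_t^2. \tag{9}$$

*Summation by parts.* Let $\omega_t=\mathbb E[F_t\pi_t]$, so that $\omega_0=0$. By independence, $\omega_t=\kappa\,\mathbb E\Phi_{t,x}(\omega_{t-1})+v_t$. Also $\mathbb E\Phi_{t,x}^*(A_t)=A_{t-1}+\bar E_t$. Hence, for each $u\le T$,
$$\sum_{t\le u}\operatorname{tr}A_tv_t=\operatorname{tr}A_u\omega_u+\frac1{\sqrt T}\sum_{t<u}\operatorname{tr}A_t\omega_t-\kappa\sum_{t\le u}\operatorname{tr}\bar E_t\omega_{t-1}.$$
Put $\gamma_t=\mathsf C(F_t,\pi_t)$, $\Gamma=\sum_t\gamma_t^2$ and $G=\max_tG_t$. The definition of $\mathsf C$ gives $|\operatorname{tr}A_t\omega_t|\le\gamma_t\sqrt{2G}$ and $|\operatorname{tr}\bar E_t\omega_{t-1}|\le\gamma_{t-1}e_t$. Summing (9) and applying Cauchy–Schwarz,
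$$G_u\le\frac{\sqrt{2G}}2\Big(\gamma_u+\frac1{\sqrt T}\sum_{t<u}\gamma_t\Big)+\sum_{t\le u}\Big(\frac{\gamma_{t-1}e_t}2-\frac{e_t^2}6\Big)\le\sqrt{G\Gamma}+\frac38\Gamma.$$
Maximizing over $u$ and using $\sqrt{G\Gamma}\le(G+\Gamma)/2$ gives $G\le\frac74\Gamma$. Now apply (8). ■

### A.2. Proof of Lemma 3

Every phase has $k\nu^2>\epsilon/8$, so $\sigma/\nu\le\sqrt{8N}$. Also $k\le N$. Split
$$g_j=X_j\langle\theta,X\rangle/\nu+X_j\xi/\nu.$$
By (6), the first term is bounded by $2\rho^2k$ and has second moment at most $4\rho^2k$. The second has mean zero and $p$th absolute moment at most $p!(\rho\sqrt{8N})^p$. After centering, both satisfy Bernstein's condition with variance and scale parameters $O(N)$. Apply the maximal form of Bernstein's inequality to each at level $zL'/2$. This bounds the failure probability of (7) by $4\exp(-cz^2L'/N)$, which proves the first claim.

The moment condition gives $\mathbb Ee^{|\xi|/(2\sigma)}\le2$, so $\mathbb P(|\xi|>2\sigma\lambda)\le2e^{-\lambda}$. If $N\ge k^2$, then always $|\langle\theta,X\rangle|\le2\rho k\nu\le2\rho\nu\sqrt N$. Otherwise the moment condition in Assumption B gives $|\langle\theta,X\rangle|\le2\rho\lambda\|\theta\|_2\le4\rho\lambda\nu\sqrt N$, except with probability $2e^{-\lambda}$. The second claim follows from $\|X\|_\infty\le\rho$. ■

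### A.3. Proof of Lemma 4

Let $u_1,u_2,u_3$ be the sums of $\vartheta_j$ over the three blocks of a round. On good data each is within $\zeta$ of $u=\pi\theta_j/(3\nu)$. Note that $h\ge5$, $\zeta<0.071$ and $2h\zeta^2=1/(20Q)$.

Each round starts and ends in the plane of $|\varnothing\rangle$ and $|\star\rangle$. If either reset fires, the round ends in $|\varnothing\rangle$. On the branch where neither fires, steps (b) and (c) act on the plane as the contraction $\operatorname{diag}(1,\chi)$, where
$$\chi=\langle\star|e^{-\mathrm iu_3\mathsf x}\big(I-|\star\rangle\langle\star|\big)e^{\mathrm iu_2\mathsf x}|\star\rangle=\cos^h(u_2-u_3)-\cos^hu_2\,\cos^hu_3.$$
The first term lies in $[1-2h\zeta^2,1]$.

Suppose $\nu\le|\theta_j|\le2\nu$, so that $|u|\in[\pi/3,2\pi/3]$. Then $|\cos u_2|$ and $|\cos u_3|$ are at most $\frac12+\zeta<2^{-1/2}$. Thus $|1-\chi|\le2h\zeta^2+2^{-h}\le1/(10Q)$. Over all $Q$ rounds, the unnormalized vector on the branch with no resets is therefore within $\frac1{10}$ of $|\varnothing\rangle$ rotated by the average of the values $u_1$. That average is within $\zeta$ of $u$. The amplitude on $|\star\rangle$ has absolute value at least $\frac{\sqrt3}2-\zeta-\frac1{10}>0.69$, and $0.69^2>\frac25$.

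Suppose instead that $\theta_j=0$. Then $\cos^hu_2\cos^hu_3\in[1-h\zeta^2,1]$, so $|\chi|\le2h\zeta^2\le\frac12$. Let $p$ be the probability that the register is active. A rotation by an angle $y$ changes $\sqrt p$ by at most $|y|$. By (7), the angle accumulated in step (a) never exceeds $\zeta/Q$ in absolute value. Steps (b) and (c) never increase $p$, and together they multiply it by $\chi^2$. By induction, $\sqrt p\le\zeta/Q$ at the start of each round, and $\sqrt p\le2\zeta/Q$ throughout. Hence $p\le1/(10hQ^3)\le1/(50Q^3)$. ■

### A.4. Proof of Lemma 5

Given the data, the ideal state is a product over registers at every moment. By Lemma 4, the expected number of active registers is at most $K_0=k+d/Q^3$. A Chernoff bound shows that at least $K$ are active with probability at most $e^{(e-1)K_0-K}\le e^{-2\lambda}$.

In steps (b) and (c), $H$ commutes with $\Pi$, so the two detectors act identically on $\mathcal L$. It suffices to consider step (a). There $H$ changes the number of active registers by one. So $H-\Pi H\Pi$ annihilates every state with fewer than $K$ active registers. On good data $|\vartheta_j|\le1$, and hence $\|H-\Pi H\Pi\|\le2d$.

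Let $\alpha$ be the ideal state before the sample. Duhamel's formula gives
$$\big\|(e^{\mathrm iH}-e^{\mathrm i\Pi H\Pi})\alpha^{1/2}\big\|_F\le\int_0^1\big\|(H-\Pi H\Pi)e^{\mathrm iyH}\alpha^{1/2}\big\|_F\,dy\le2de^{-\lambda}.$$
By (3) and the contractivity of channels, each of the $QL$ samples used in step (a) adds at most $2de^{-\lambda}$ to the trace distance between the two processes. ■
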